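# Analyze Gauss Without Fingerprinting Codes: A Short Proof of the Optimal Bounds for Private PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a matrix with $n$ columns and rows of norm at most one, how much variance must be lost when a $k$-dimensional principal subspace is released with differential privacy? Dwork, Talwar, Thakurta and Zhang showed that adding Gaussian noise to the covariance matrix loses $\widetilde O(k\sqrt n)$, and that this is optimal up to logarithmic factors. We give a short proof of their theorem. The hard input consists of $k$ randomly rotated copies of one fixed set of vectors. Its analysis is an expansion of a row in the dual basis, followed by one tail bound for a random unit vector. No fingerprinting code, fingerprinting lemma or information inequality is used. Two brief reductions then determine the optimal loss up to a constant factor for every rank: it is $\Theta(\min\{k,n-k\}\sqrt{n\ln(1/\delta)}/\epsilon)$ whenever $\epsilon\le1$ and $e^{-cn}\le\delta\le\epsilon^2/n$, for an absolute constant $c>0$.

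## 1 Introduction

Principal component analysis (PCA) summarizes a data matrix $A$ by the $k$-dimensional subspace that retains the most variance. When each row of $A$ describes a person, it is natural to ask that this subspace be computed with differential privacy. The most direct method adds Gaussian noise to $A^TA$ and returns the top $k$ eigenvectors. The main theorem of Dwork, Talwar, Thakurta and Zhang [5, Main Result 1] says that, in the worst case, nothing does much better.

The upper bound in that theorem takes a few lines. The lower bound is much harder. It passes through Tardos's fingerprinting codes, a spectral analysis of those codes, and a "list culling game" that recovers a traceable vector from a subspace. Our purpose is to replace this argument with an elementary one. The eigengap and online results of [5] are separate theorems, and we do not revisit them.

**The Hard Input:** A cluster consists of $m$ unit vectors $x_j=\frac{\sqrt3}{2}e_0+\frac12e_j$, turned by a random rotation, where $m$ is about $\sqrt{n/\ln n}$. The input is made of $k$ independent clusters. The span of their $k$ axes retains three quarters of the variance of every row.

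**The Argument:** Let $u_j$ be the direction of the part of $x_j$ that is orthogonal to the rest of its cluster. To a mechanism that has not seen $x_j$, this direction is uniformly random in a space of dimension almost $n$. By privacy, the output projector $P$ must therefore treat $u_j$ much as it treats a random vector, even when $x_j$ is present. But the $u_j$ are, up to scaling, the dual basis of the cluster, so each row is a combination of them with bounded coefficients. Expanding gives
$$\|Px_1\|^2\le\|Pu_1\|^2+O\big(m\sqrt{\ln n/n}\big).$$
Hence $P$ retains little more of a data row than of a random vector.

**Tight Bounds:** The argument covers every $k\le n/2$ at once. Passing to orthogonal complements handles larger $k$, and repeating rows removes the logarithmic gap left in [5]. Neither step is needed for the formal lower bound of [5], whose complete proof here is Lemma 2 and Section 4.1.

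Section 2.5 compares this proof with earlier ones and lists the ideas it borrows.

## 2 Preliminaries

### 2.1 Notation and definitions

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. A *data matrix* has $n$ columns and rows of norm at most one. Let $\mathbb P_k$ be the set of rank-$k$ orthogonal projectors on $\mathbb R^n$. For $P\in\mathbb P_k$, put
$$\mathrm{err}(A,P)=\max_{Q\in\mathbb P_k}\|AQ\|_F^2-\|AP\|_F^2 .$$
As in [5], $P$ is *$\alpha$-useful* for $A$ if $\mathrm{err}(A,P)\le\alpha$. Two data matrices are *neighbors* if one arises from the other by setting one row to zero.

**Definition 1 (Differential privacy).** A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-private* if $\Pr[\mathcal M(A)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(A')\in\mathcal O]+\delta$ whenever $A,A'$ are neighbors and $\mathcal O$ is a measurable set of outputs.

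Lower bounds for this definition apply to both usual conventions. Privacy under replacement of a row implies it directly. A mechanism that is private under addition or removal of a row satisfies it once we discard zero rows from the input, and discarding them does not change the error.

### 2.2 Background on random directions

The lower bound needs one estimate, of a kind familiar from the Johnson–Lindenstrauss lemma [2].

**Lemma 2 (Projection of a random direction).** *Let $u$ be uniform on the unit sphere of a $d$-dimensional subspace $V\subseteq\mathbb R^n$. Let $Q$ be an orthogonal projector on $\mathbb R^n$ of rank at most $r$. For every $t\ge0$,*
$$\Pr\left[\|Qu\|^2>\frac{5r/4+10t}{d}\right]\le e^{-t}.$$

*Proof.* Write a standard Gaussian vector in $V$ as $g=\|g\|u$, where $\|g\|$ is independent of $u$ and $\mathbb E\|g\|^2=d$. The quadratic form $x\mapsto\|Qx\|^2$ on $V$ has at most $r$ nonzero eigenvalues, all in $[0,1]$. By Jensen's inequality over $\|g\|^2$,
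$$\mathbb E\,e^{d\|Qu\|^2/10}\le\mathbb E\,e^{\|Qg\|^2/10}\le(1-1/5)^{-r/2}\le e^{r/8}.$$
Now apply Markov's inequality. □

### 2.3 Tools from differential privacy

The first fact is used only for the upper bound, and the second only in Section 4.3. Let $\Delta_{\epsilon,\delta}=\sqrt{2\ln(1.25/\delta)}/\epsilon$.

**Fact 3 (Gaussian mechanism [3, Theorem A.1]).** *Let $0<\epsilon\le1$ and $0<\delta<1$. If a vector-valued function $f$ satisfies $\|f(A)-f(A')\|\le1$ for all neighbors, then adding independent $\mathcal N(0,\Delta_{\epsilon,\delta}^2)$ noise to its coordinates is $(\epsilon,\delta)$-private.*

The statement in [3] has strict inequalities for $\epsilon$ and the noise level. The boundary cases follow by continuity.

**Fact 4 (Group privacy).** *If $\mathcal M$ is $(\epsilon,\delta)$-private, then repeating every row $r$ times and running $\mathcal M$ is $(r\epsilon,\,re^{r\epsilon}\delta)$-private.*

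This follows by applying Definition 1 to one copy at a time.

### 2.4 Summary of results

The first result is the theorem of [5].

**Main Result 1 (Theorem 5 and Corollaries 9 and 11, informally).**

1. *The Gaussian mechanism has error $\widetilde O(k\sqrt n)$ on every data matrix, with high probability.*
2. *Every $(\epsilon,1/n^2)$-private mechanism has an input on which its error is $\widetilde\Omega(\min\{k,n-k\}\sqrt n)$, with probability at least $1-1/n$.*

The formal lower bound in [5] is its Corollary 32, obtained there through a reduction from fingerprinting codes (its Theorem 27). It assumes $k\le\gamma n$ for a small constant $\gamma$. Corollary 9 recovers it with the same privacy parameters, the same order of rows and error, and the same probability bound. The informal statement in [5] allows all $k\le n$. In that range $k$ has to be replaced by $\min\{k,n-k\}$, as Theorem 5 shows; at $k=n$ there is no error at all.

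**Main Result 2 (Theorems 5 and 12, informally).** *For $\epsilon\le1$ and $e^{-n/40000}\le\delta\le\epsilon^2/n$, the worst-case error of the Gaussian mechanism is optimal up to an absolute constant, for every rank.*

### 2.5 Comparison with earlier proofs

**The original proof [5].** Dwork et al. begin with the robustness of Tardos's codes [16], established by Bun, Ullman and Vadhan [1]. They pad, permute and rotate $k$ codebooks, bound the second singular value of each, and control the interference between them with a net. A second net and the list culling game extract a vector that can be rounded to a traceable word. We keep their plan of $k$ independently rotated clusters, each with a large common component, and need none of the other steps.

**Fingerprinting lemmas [4, 10, 11, 12, 13, 17].** Later work replaced codes by correlation inequalities, as in [4]. Peter, Tsfadia and Ullman [12] treat $k=1$ using a strong fingerprinting lemma together with padding and permuting. The closest later result we know for general $k$ is due to Tsfadia [17], who combines their framework with vector extraction in the manner of [5]. Both papers also treat inputs promised to be close to low rank, which we do not consider. Narayanan [11] and Portella and Harvey [13] give lower bounds for Gaussian covariance estimation, and Lyu and Talwar [10] give a general framework based on the divergence theorem.

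In these arguments, the step "an accurate output is correlated with some row" is an analytic statement about an average over a prior. Here it is an identity of linear algebra, valid for every projector and every rotation (Lemma 7). This is also why the small success probability $1/n$ costs no extra work.

**Information inequalities [6, 9].** For PCA in the spiked Gaussian model, Li, Cai, Xia and Zhang [9] use a matrix van Trees inequality. Feldman, Lyu and Talwar [6] recently gave a short proof for rank one in that model. It combines the Gaussian log-Sobolev inequality, the Donsker–Varadhan formula, and a bound on the information revealed by a private algorithm. These results concern population error. Our proof works directly with the empirical error on unit rows, and it is the same for every $k\le n/2$.

**Borrowed ideas.** Testing one row by comparing the outputs with and without it is the tracing method of [1, 4]. A common vector plus a random mark for each user is the classical additive watermark [8]. The normal to the span of all vectors but one is a standard device in the study of random matrices [14]. Gaucher et al. [7] use, in a privacy lower bound for mean estimation, the fact that unseen directions of a random subspace stay uniform given the sample. Repeating rows to obtain the factor $\sqrt{\ln(1/\delta)}/\epsilon$ is due to Steinke and Ullman [15]. What we have not seen elsewhere is the use of the dual basis expansion in place of a fingerprinting lemma.

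## 3 Upper Bound via the Gaussian Mechanism

This half of the theorem was already simple. For completeness we give the argument of [5], noting that it is symmetric in $k$ and $n-k$.

> **Algorithm 1** The Gaussian mechanism for PCA [5]
>
> **Input:** data matrix $A$, rank $k$, parameters $\epsilon>0$ and $0<\delta<1$.
>
> 1. Draw a symmetric $n\times n$ matrix $E$ with independent $\mathcal N(0,\Delta_{\epsilon,\delta}^2)$ entries on and above the diagonal.
> 2. Output the projector $P$ onto the span of eigenvectors for the $k$ largest eigenvalues of $A^TA+E$.

**Theorem 5 (Variance guarantee).** *For every data matrix $A$ and $1\le k\le n$, with probability at least $1-e^{-n}$,*
$$\mathrm{err}(A,P)\le16\min\{k,n-k\}\sqrt n\,\Delta_{\epsilon,\delta}.$$
*For $\epsilon\le1$, Algorithm 1 is $(\epsilon,\delta)$-private.*

*Proof.* Zeroing a row changes $A^TA$ by at most $1$ in Frobenius norm, so Fact 3 gives privacy. (For replacement of a row, multiply the noise by $\sqrt2$.)

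Let $Q\in\mathbb P_k$ be optimal for $A$. Since $P$ maximizes $\mathrm{tr}(P(A^TA+E))$,
$$\mathrm{err}(A,P)=\mathrm{tr}((Q-P)A^TA)\le\mathrm{tr}((P-Q)E)\le2\min\{k,n-k\}\|E\|_2 .$$
The last step uses $P-Q=(I-Q)-(I-P)$ when $k>n/2$.

The unit sphere has a $1/4$-net of at most $9^n$ points, and $\|E\|_2\le2\max_v|v^TEv|$ over such a net [18, Lemmas 5.2 and 5.4]. Each $v^TEv$ is a centered Gaussian of variance at most $2\Delta_{\epsilon,\delta}^2$. Hence $\Pr[\|E\|_2>8\sqrt n\,\Delta_{\epsilon,\delta}]\le2\cdot9^ne^{-4n}\le e^{-n}$. □

## 4 Lower Bounds

### 4.1 Lower bound for rank at most $n/2$

We show that a private mechanism rarely retains more than $0.7$ of any given row of the hard input, while the best subspace retains at least $0.75$ on average.

**Theorem 6 (Lower bound).** *Let $1\le k\le n/2$, let $t\ge1$, and let $m$ be an integer with $1\le m\le\frac1{200}\sqrt{n/t}$. Let $\mathcal M$ be an $(\epsilon,\delta)$-private mechanism from $km\times n$ data matrices to $\mathbb P_k$, where $\epsilon,\delta\ge0$. For $A$ drawn by Algorithm 2,*
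$$\Pr\big[\mathcal M(A)\text{ is }\tfrac{km}{50}\text{-useful for }A\big]\le20m\,(e^{\epsilon-t}+\delta).$$
*In particular, the same bound holds for some fixed $A$ with unit rows.*

> **Algorithm 2** The hard input
>
> 1. Fix orthonormal vectors $e_0,\dots,e_m\in\mathbb R^n$, and set $b_j=\frac{\sqrt3}2e_0+\frac12e_j$ for $1\le j\le m$.
> 2. Draw independent uniformly random orthogonal matrices $R_1,\dots,R_k$.
> 3. Output the matrix $A$ whose rows are the $km$ unit vectors $R_ib_j$. The rows with a given $i$ form a *cluster*.

Fix one cluster, with rotation $R$ and rows $x_j=Rb_j$. We study the row $x_1$; the argument for any other row is the same after relabeling. For $1\le j\le m$, let $W_j$ be the span of the $m-1$ rows of this cluster other than $x_j$. Define:

- $h_ju_j$, the component of $x_j$ orthogonal to $W_j$, where $\|u_j\|=1$ and $h_j$ is the distance from $x_j$ to $W_j$;
- $z_j$, the orthogonal projection of $x_1$ onto $W_j$.

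The unit vector $Re_j$ is orthogonal to $W_j$, so $h_j\ge\langle x_j,Re_j\rangle=1/2$. In particular, the rows of a cluster are linearly independent.

**Lemma 7 (Dual basis expansion).** *For every orthogonal projector $P$,*
$$\|Px_1\|^2\le\|Pu_1\|^2+2\sum_{j=1}^m|\langle u_j,Pz_j\rangle| .$$

*Proof.* The inner product $\langle u_j,x_l\rangle$ equals $h_j$ if $l=j$ and $0$ otherwise. Therefore
$$x_1=\sum_jc_ju_j,\qquad c_j=\langle x_1,x_j\rangle/h_j,$$
because both sides lie in the span of the cluster and have the same inner product with each $x_l$. Note that $|c_j|\le2$ and $c_1h_1=1$. Also $x_1=z_j$ for $j\ge2$, while $x_1=z_1+h_1u_1$. Thus
$$\|Px_1\|^2=\sum_jc_j\langle u_j,Px_1\rangle=\|Pu_1\|^2+\sum_jc_j\langle u_j,Pz_j\rangle .\qquad\square$$

**Lemma 8 (Privacy bounds each term).** *Let $P=\mathcal M(A)$. Each of the $m+1$ events*
$$\|Pu_1\|^2>0.65,\qquad\qquad|\langle u_j,Pz_j\rangle|>\frac1{40m}\quad(1\le j\le m)$$
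*has probability at most $e^{\epsilon-t}+\delta$.*

*Proof.* Fix $j$, taking $j=1$ for the first event. Let $A'$ be $A$ with the row $x_j$ set to zero, and let $P'=\mathcal M(A')$. We first bound the probability of the event with $P'$ in place of $P$.

The matrix $A'$ determines $W_j$. It also determines $z_j$, which is a combination of the $x_l$, $l\ne j$, with coefficients that depend only on the fixed inner products of the $b_l$. Given $A'$, the vector $u_j$ is uniform on the unit sphere of $W_j^\perp$. To see this, replace $R$ by $RS$, where $S$ is an independent uniformly random orthogonal map fixing every $b_l$ with $l\neq j$. This preserves the law of $R$, leaves $A'$ unchanged, and rotates $u_j$ uniformly within $W_j^\perp$. The same conditional law holds given both $A'$ and $P'$, since $P'$ depends only on $A'$ and independent coins.

We have $n\ge40000m^2t$, so $d=\dim W_j^\perp=n-m+1\ge0.99n$. Apply Lemma 2 to $P'$, and to the projector onto the span of $P'z_j$, a vector of norm at most one. Each of the following fails with probability at most $e^{-t}$:
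$$\|P'u_j\|^2\le\frac{5n/8+10t}{0.99n}\le0.65,\qquad\langle u_j,P'z_j\rangle^2\le\frac{5/4+10t}{0.99n}\le\frac1{(40m)^2}.$$

Finally, once $R_1,\dots,R_k$ are fixed, $A$ and $A'$ are fixed neighbors and the event is a fixed set of outputs. Apply Definition 1 and average over the rotations. The probability for $P$ is at most $e^\epsilon e^{-t}+\delta$. □

*Proof of Theorem 6.* Call a row $x$ *heavy* if $\|Px\|^2>0.7$. If none of the events in Lemma 8 occurs, Lemma 7 gives $\|Px_1\|^2\le0.65+2/40=0.7$. So each row is heavy with probability at most $2m(e^{\epsilon-t}+\delta)$. The same quantity bounds $\mathbb E[\phi]$, where $\phi$ is the fraction of heavy rows.

Any $Q\in\mathbb P_k$ whose range contains $R_1e_0,\dots,R_ke_0$ has $\|AQ\|_F^2\ge0.75\,km$. On the other hand, $\|AP\|_F^2\le(0.7+0.3\phi)\,km$. Hence $P$ can be $0.02\,km$-useful only if $\phi\ge0.1$. By Markov's inequality, this has probability at most $20m(e^{\epsilon-t}+\delta)$. □

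The case $n'=16n$ of the next statement contains Corollary 32 of [5].

**Corollary 9.** *Let $\gamma=1/400$, $n'\ge n\ge2$, $1\le k\le n'/2$ and $1\le m\le\gamma\sqrt{n/\ln n}$. For every $(1,1/n^2)$-private mechanism from $km\times n'$ data matrices to rank-$k$ projectors, there is an input on which the output is $\gamma km$-useful with probability at most $1/n$.*

*Proof.* Apply Theorem 6 in dimension $n'$ with $t=1+2\ln n\le4\ln n$. The probability is at most $40m/n^2\le1/n$. □

### 4.2 Lower bound for rank above $n/2$

Finding the top $k$ directions amounts to finding the bottom $n-k$. We exchange top and bottom by deleting the data from an isotropic background. This takes exponentially many rows, so from here on mechanisms accept data matrices with any number of rows.

**Lemma 10 (Complementation).** *For every $(\epsilon,\delta)$-private $\mathcal M$ with values in $\mathbb P_k$, there is a map $A\mapsto A^*$ on data matrices such that $\mathcal M'(A)=I-\mathcal M(A^*)\in\mathbb P_{n-k}$ is $(\epsilon,\delta)$-private and, when $A$ has $N$ rows,*
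$$\mathrm{err}(A^*,\mathcal M(A^*))\ge\mathrm{err}(A,\mathcal M'(A))-N/100 .$$

*Proof.* Take a finite $1/400$-net $X$ of the unit ball that contains $0$ and is closed under permutations and sign changes of coordinates. By symmetry, $\sum_{x\in X}xx^T=\lambda I$ for some $\lambda$. For a row $a$, let $\tilde a$ be its nearest point in $X$, with ties broken in a fixed order. Let $F(a)$ be the matrix listing the points of $X$, with the row $\tilde a$ set to zero. Form $A^*$ by stacking $F(a)$ over the rows $a$ of $A$. Since $F(a)$ and $F(0)$ are equal or neighbors, $\mathcal M'$ is private.

Let $\tilde A$ have rows $\tilde a$. Then $(A^*)^TA^*=N\lambda I-\tilde A^T\tilde A$. So for $P\in\mathbb P_k$,
$$\|A^*P\|_F^2=N\lambda k-\|\tilde A\|_F^2+\|\tilde A(I-P)\|_F^2,$$
and hence $\mathrm{err}(A^*,P)=\mathrm{err}(\tilde A,I-P)$. Replacing $\tilde a$ by $a$ changes the squared norm of any projection of it by at most $1/200$. Replacing $\tilde A$ by $A$ therefore changes the error by at most $N/100$. □

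**Corollary 11.** *Let $1\le k<n$ and $\epsilon>0$, and suppose $m=\big\lfloor\frac1{200}\sqrt{n/(\epsilon+2\ln n)}\big\rfloor\ge1$. Every $(\epsilon,1/n^2)$-private mechanism with values in $\mathbb P_k$ has an input on which its error exceeds $\min\{k,n-k\}\,m/100$ with probability at least $1-1/n$.*

*Proof.* Use Theorem 6 with $t=\epsilon+2\ln n$. If $k\le n/2$, apply it to the mechanism itself. Otherwise apply it to $\mathcal M'$ from Lemma 10, with $N=(n-k)m$. □

### 4.3 Optimal dependence on the privacy parameters

In Theorem 6, $\epsilon$ may be a constant fraction of $t$ at little cost. Following [15], we spend this slack on repeated rows. The result matches Theorem 5 up to a constant factor.

**Theorem 12 (Tight lower bound).** *Let $1\le k<n$, $0<\epsilon\le1$ and $e^{-n/40000}\le\delta\le\epsilon^2/n$. For every $(\epsilon,\delta)$-private $\mathcal M$ with values in $\mathbb P_k$, there is a data matrix $A$ such that, with probability at least $1-\delta^{1/4}$,*
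$$\mathrm{err}(A,\mathcal M(A))\ge10^{-6}\min\{k,n-k\}\,\frac{\sqrt{n\ln(1/\delta)}}{\epsilon}.$$

*Proof.* Put $t=\ln(1/\delta)$. The hypotheses give $\ln n\le t\le n/40000$ and $n\ge2$, which force $t\ge10$. So
$$m=\Big\lfloor\tfrac1{200}\sqrt{n/t}\Big\rfloor\qquad\text{and}\qquad r=\Big\lfloor\frac t{8\epsilon}\Big\rfloor$$
are positive integers, and
$$\frac{\sqrt{nt}}{6400\,\epsilon}\le mr\le\frac{\sqrt{nt}}{1600\,\epsilon}.$$

Suppose first that $k\le n/2$. By Fact 4, repeating each row $r$ times and running $\mathcal M$ is $(t/8,\,r\delta^{7/8})$-private. Repetition multiplies the error of every projector by $r$. Theorem 6 therefore gives an input with $N=kmr$ rows on which $\mathcal M$ has error above $N/50$, except with probability
$$20m(1+r)\,\delta^{7/8}\le\frac{\sqrt{nt}}{40\epsilon}\,\delta^{7/8}\le\frac{\sqrt t}{40}\,\delta^{3/8}\le\delta^{1/4}.$$
Here we used $\sqrt n/\epsilon\le\delta^{-1/2}$ and $\sqrt t\,e^{-t/8}\le2$.

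If $k>n/2$, apply this to $\mathcal M'$ from Lemma 10, with $N=(n-k)mr$. Then $\mathcal M$ has error above $N/100$ on the corresponding input $A^*$, with the same probability. In both cases the error exceeds $\min\{k,n-k\}\,mr/100$, and the lower bound on $mr$ completes the proof. □
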